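\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\env}{env}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On Stable Tensor Train Completion:\\ A Sample--Time Trade-off below the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed order $K$ and fixed rank, a tensor train (TT) of side $I$ has $O(I)$ parameters. Yet completion by the Schatten TT norm needs about $I^{\lceil K/2\rceil}$ entries, and the guarantees for nonconvex methods need about $I^{K/2}$ entries and depend on the condition number. We give a hierarchy of convex methods that goes below both thresholds. For any level $1\le\ell\le I$, it completes every incoherent TT from $O(I^{K/2}\ell^{1-K/2}\log I)$ random entries in time $I^{O(\ell)}$. It converges linearly from any initial point, needs no assumption on singular values, and amplifies arbitrary noise by at most an absolute constant. The sample size ranges from $I^{K/2}\log I$, in polynomial time, down to the information-theoretic limit $I\log I$.
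\end{abstract}

\section{Introduction}

Tensor train (TT) decomposition \cite{ose} writes each entry of a tensor as a product of small matrices. An order-$K$ tensor of side $I$ and TT rank $R$ is then described by $O(KIR^2)$ numbers. This makes the format attractive for tensor completion, where only a few noisy entries are observed.

Imaizumi, Maehara and Hayashi \cite{imh} began the statistical study of this problem. Their main result (Theorem 3 there) concerns least squares penalized by the Schatten TT norm with coefficient $\lambda_n$. It states that
\begin{align}
 \|\widehat X-X^*\|_F\le C_X\frac{\lambda_n}{K}\sum_{k=1}^{K-1}\sqrt{R_k}
 \qquad\text{if}\qquad n\gtrsim\mu^2R\,I^{\lceil K/2\rceil}\log^3 I^{\lceil K/2\rceil}. \label{eq:old}
\end{align}
Here $n$ is the number of observations, $\mu$ is the incoherence of the most balanced unfolding, and $C_X$ depends on the dimensions. Cai, Li and Xia \cite{clx} later reduced the exponent to $K/2$ by Riemannian optimization.

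Two limitations remain. First, $I^{K/2}$ is far above the number of parameters. Refutation algorithms for random constraints pass this barrier in subexponential time \cite{rrs}. However, the known route from refutation to completion \cite{bm} leaves an error proportional to the size of the signal, even without noise. Second, the guarantee of \cite{clx} costs a factor $\kappa^{4K-4}$, where $\kappa$ is the condition number. Its noisy version also needs random noise that is weak relative to the smallest singular value.

In this paper, we remove both limitations. We propose a method, TT-SOS, which alternates a flattening step with a convex program built from the sum-of-squares hierarchy. If the unfoldings are incoherent, then at level $\ell$ it attains the error bound in \eqref{eq:old}, with an explicit constant, from
\[
 n\ \ge\ (2\mu R)^{O(K)}\,\frac{I^{K/2}}{\ell^{K/2-1}}\,\log I
\]
observations, in time $I^{O(K\ell)}$. Its root-mean-square error is also at most ten times that of the noise, which may be adversarial. For example, when $K=4$ and $\mu R$ is bounded, $O(I^{3/2}\log I)$ entries suffice in time $\exp(O(\sqrt I\log I))$. In polynomial time, $(2\mu R)^{O(1)}I^{K/2}\log I^K$ entries suffice, with constants independent of $K$. The gains concern the dimension, the conditioning and the noise. Our powers of $\mu R$ are large, and we have not optimized them.

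\section{Preliminaries}

\subsection{Notation}

Tensors have size $I_1\times\dots\times I_K$, with $K\ge2$ and $I_k\ge2$. Put $I=\max_kI_k$, $N=\prod_kI_k$ and $[K]=\{1,\dots,K\}$. For $J\subset[K]$, let $I_J=\prod_{k\in J}I_k$. The subscripts $<k$, $\le k$ and $>k$ denote the corresponding sets of modes.

We regard a tensor as a function of the index $x=(x_1,\dots,x_K)$. For a function $f$ of some or all coordinates, $\av(f)$ is its uniform average and $\|f\|_2^2=\av(f^2)$. Thus $\|X\|_2=\|X\|_F/\sqrt N$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_s$ is the Schatten-1 norm. An $I_J\times I_J$ matrix acts on tensors along the modes $J$. Matrices acting on disjoint sets of modes commute. The letter $C$ denotes absolute constants.

\subsection{Tensor Train Decomposition}

The unfolding $Q_k(X)\in\R^{I_{\le k}\times I_{>k}}$ at the $k$-th \emph{cut} has rows indexed by the first $k$ modes. The TT rank of $X$ is $(R_1,\dots,R_{K-1})$, where $R_k=\operatorname{rank}Q_k(X)$. These are the smallest sizes for which $X(x)=G_1(x_1)\cdots G_K(x_K)$ with $G_k(x_k)\in\R^{R_{k-1}\times R_k}$ and $R_0=R_K=1$ \cite{ose}.

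\subsection{Tensor Completion Problem}

Let $X^*\neq0$ be an unknown tensor with TT rank $(R_1,\dots,R_{K-1})$. The indexes $x^1,\dots,x^n$ are independent and uniform. We observe
\[
 Y=\fX(X^*)+\mE,\qquad \fX(X)=(X(x^1),\dots,X(x^n)),
\]
where $\mE\in\R^n$ is noise. We write $\fX^*$ for the adjoint of $\fX$, $\av_n(f)=\frac1n\sum_if(x^i)$ and $\|f\|_n^2=\av_n(f^2)$.

\section{Convex Formulation}

\subsection{Limits of the Schatten TT Norm}

The Schatten TT norm \cite{phien} is $\|X\|_{s,T}=\frac1{K-1}\sum_k\|Q_k(X)\|_s$. Its dual norm satisfies $\|W\|_\circ\le\max_k\|Q_k(W)\|$. The estimator behind \eqref{eq:old} minimizes
\begin{align}
 \mathcal L(X)=\frac1{2n}\|Y-\fX(X)\|^2+\lambda_n\|X\|_{s,T}. \label{eq:loss}
\end{align}
A better analysis of this estimator cannot give our results.

\begin{proposition}\label{prop:limit}
Let $I_k=I$ for all $k$ and $\mE=0$. Let $\widehat X$ minimize \eqref{eq:loss} for any $\lambda_n>0$.
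\begin{itemize}
\item[(a)] If $X^*\equiv1$ and $n\le I^{\lceil K/2\rceil}/4$, then $\|\widehat X-X^*\|_F\ge\|X^*\|_F/2$.
\item[(b)] If $K=4$ and $X^*(x)=1+\mathbf 1[x_1=x_2=1]$, then $\|\widehat X-X^*\|_F\ge1/6$ with probability at least $1-36n/I^3$.
\end{itemize}
\end{proposition}

In (b), the middle unfolding has rank one and incoherence at most $4$. Letting $\lambda_n\to0$ shows that \eqref{eq:old} can fail for this estimator when only one cut is incoherent, which is the setting of \cite{imh}. (We read their assumption with $\mu\ge1$, since $\mu<1$ is impossible.) Corollary~\ref{cor:merge} gives a valid bound in that setting.

\subsection{Level-$\ell$ Norm}

Fix an integer $1\le\ell\le\min_kI_k$ and put
\[
 n_\ell=\ell\,(I/\ell)^{K/2}.
\]
Introduce a variable $s_k(u)\in\{\pm1\}$ for each mode $k$ and each $u\le I_k$. For an index $y$ on the modes $J$, let $\chi_y=\prod_{k\in J}s_k(y_k)$.

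A \emph{pseudo-expectation} is a linear functional $\pE$ on the functions of $s$ of degree at most $4K\ell$ such that $\pE p^2\ge0$ whenever $\deg p\le2K\ell$. It is \emph{normalized} if $\pE1=1$. By Cauchy--Schwarz, $|\pE\chi|\le\pE1$ for every monomial $\chi$.

Let $W_k(\pE)=(\pE\chi_y\chi_{y'})_{y,y'}$, where $y,y'$ range over the indexes on $[K]\setminus\{k\}$. Writing $f_u$ for the vectorized slice $x_k=u$ of a tensor $f$, define
\begin{align*}
 \|f\|_{[\ell],k}&=\min\left\{\frac{\pE1+\av(a)}2\ :\ \begin{pmatrix}a(u)&f_u^T\\ f_u&W_k(\pE)\end{pmatrix}\succeq0\ \text{ for all }u\le I_k\right\},\\
 \|f\|_{[\ell]}&=\min\Big\{\sum_k\|f^{(k)}\|_{[\ell],k}\ :\ f=\sum_kf^{(k)}\Big\}.
\end{align*}
The first minimum is over $a\in\R^{I_k}$ and pseudo-expectations $\pE$. Both quantities are norms given by semidefinite programs. Moreover,
\begin{align}
 \Big\|c(x_k)\prod_{l\ne k}g_l(x_l)\Big\|_{[\ell]}\le\|c\|_2\qquad\text{if }|g_l|\le1\text{ for all }l. \label{eq:atom}
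\end{align}
Indeed, for sign vectors $g_l$ we take $a=c^2/\|c\|_2$ and let $\pE$ be $\|c\|_2$ times evaluation at a point with $s_l=g_l$. The general case follows by convexity.

For $\xi\in\R^n$, let
\[
 w(\xi)=\sup\big\{\langle\xi,\fX(f)\rangle/n:\ \|f\|_{[\ell]}\le1\big\}.
\]
The next theorem says that the unit ball behaves like a model with $n_\ell$ parameters.

\begin{theorem}\label{thm:width}
Let $\xi_1,\dots,\xi_n$ be independent of each other and of the indexes, with $\E\xi_i=0$ and $\E\exp(\xi_i^2/\sigma^2)\le2$. Then
\[
 \E\,w(\xi)^2\le CK4^K\,\frac{\sigma^2n_\ell\log N}{n}.
\]
\end{theorem}

\section{Alternating Minimization with Flattening}

Theorem~\ref{thm:width} alone does not give exact recovery, because the error of a good estimate can concentrate on a few slices. We therefore add a penalty that restricts what such slices can contain.

Fix an integer $\rho\ge2$, which will be an upper bound on $\mu R_k$. A matrix acting on the modes $J$ is \emph{flat} if each row has squared norm at most $\rho/I_J$. Flat matrices form a compact convex set.

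\subsection{Flattening}

Given a tensor $X$, do the following for $k=1,\dots,K-1$.
\begin{enumerate}
\item Let $X^{(k)}$ be a tensor such that $Q_k(X^{(k)})$ is a best Frobenius approximation of $Q_k(X)$ of rank at most $\rho$.
\item Let $F_k$ minimize $\|FX^{(k)}-X^{(k)}\|_2$ over flat matrices $F$ on the modes $\le k$ whose rows lie in the column space of $Q_k(X^{(k)})$.
\end{enumerate}
Then set $\mathrm{Flat}(X)=F_1F_2\cdots F_{K-1}X$.

\subsection{Alternating Minimization}

For a nonempty $J\subset[K]$, define the \emph{envelope norm}
\[
 \env_J(f)=\min\Big\{\sum_{l\in J}\|\alpha_l\|_2:\ \alpha_l\ge0,\ \ |f(x)|\le\sum_{l\in J}\alpha_l(x_l)\text{ for all }x\Big\}.
\]
Let $\mJ$ consist of the sets $\{1,\dots,k\}$ and $\{k+1,\dots,K\}$ for $1\le k<K$. Given a tensor $Z$, put
\[
 \Phi_Z(X)=\|X-Z\|_{[\ell]}+\sum_{J\in\mJ}\ \min_{F\text{ flat on }J}\env_{J^c}(X-FZ).
\]
This function is nonnegative, convex and coercive in $X$. Let $\gamma=(12000K^4\rho^{3K+1})^{-1}$. Starting from any $X_0$, for instance $X_0=0$, we iterate
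\begin{align}
 Z_t=\mathrm{Flat}(X_t),\qquad X_{t+1}\in\operatorname*{argmin}_X\ \big[\mathcal L(X)+\gamma\,\Phi_{Z_t}(X)^2\big]. \label{eq:iter}
\end{align}
We call this algorithm \emph{TT-SOS}. All iterations use the same observations. Each takes time polynomial in $n$ and $I^{K\ell}$; see Appendix~\ref{app:time}.

\section{Theoretical Analysis}

We now bound the error of TT-SOS. The proofs are in the appendices.

\subsection{Arbitrary Noise}

Let $P_{\le k}$ and $P_{>k}$ be the orthogonal projections onto the column and row spaces of $Q_k(X^*)$. We use the incoherence condition of \cite{clx,bz}.

\begin{assumption}[Incoherence]\label{asmp}
For $k=1,\dots,K-1$, we have $\mu R_k\le\rho$ and
\[
 \max_i\|P_{\le k}e_i\|^2\le\mu R_k/I_{\le k},\qquad \max_i\|P_{>k}e_i\|^2\le\mu R_k/I_{>k}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that Assumption~\ref{asmp} holds, $1\le\ell\le\min_kI_k$, and
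\[
 n\ \ge\ n_*:=\rho^{C_0K}\,\frac{I^{K/2}}{\ell^{K/2-1}}\,\log N .
\]
Then, with probability at least $1-N^{-3}$ over the indexes, the following holds. For every noise vector $\mE=\mE_1+\mE_2$, every $\lambda_n\ge\|\fX^*(\mE_1)\|_\circ/n$, every $X_0$ and every $t$,
\[
 \|X_t-X^*\|_F\le2^{-t}\|X_0-X^*\|_F+72N\frac{\lambda_n}{K-1}\sum_{k=1}^{K-1}\sqrt{R_k}+10\sqrt{\frac Nn}\,\|\mE_2\| .
\]
\end{theorem}

The choice $\mE_2=0$ gives the error bound in \eqref{eq:old}. The factor $N$ appears because the loss is an average while $\|\cdot\|_F^2$ is a sum.

The choice $\mE_1=0$ allows $\lambda_n=0$, so the noise level need not be known. The limiting error per entry is then at most $10\|\mE\|/\sqrt n$, even if the noise depends on the indexes. Without noise, the iterates converge to $X^*$. Model error is covered as well: if the data come from $X^*+H$, we take $\mE_2=\fX(H)$, and $\frac Nn\|\fX(H)\|^2$ has mean $\|H\|_F^2$.

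\subsection{Random Noise}

Independent noise is averaged out at the rate $1/n$, at every signal-to-noise ratio.

\begin{theorem}\label{thm:random}
In the setting of Theorem~\ref{thm:main}, let $\lambda_n=0$ and let $\mE$ satisfy the conditions on $\xi$ in Theorem~\ref{thm:width}. There is a random variable $\zeta$ with $\E\zeta^2\le\sigma^2n_*/n$ such that, on the event of Theorem~\ref{thm:main},
\[
 \|X_t-X^*\|_2\le2^{-t}\|X_0-X^*\|_2+\zeta\qquad\text{for all }t.
\]
\end{theorem}

\subsection{Polynomial-Time Solution}

If only some cuts are incoherent, we merge the modes between them and build $\mathrm{Flat}$, $\Phi$ and $\gamma$ for the merged tensor. The loss \eqref{eq:loss} is unchanged. Merging also removes the exponential dependence on $K$.

\begin{corollary}\label{cor:merge}
After merging modes, TT-SOS with $\ell=1$ takes time polynomial in $n$ and $N$ per iteration. Theorems~\ref{thm:main} and \ref{thm:random} hold for it in each of the following cases.
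\begin{itemize}
\item[(a)] Assumption~\ref{asmp} holds at one cut $k$, and $n_*=\rho^{2C_0}\max\{I_{\le k},I_{>k}\}\log N$.
\item[(b)] Assumption~\ref{asmp} holds at the cuts adjacent to the first mode $c$ with $I_{\le c}\ge\sqrt N$, and $n_*=\rho^{3C_0}\max\{\sqrt N,I_c\}\log N$.
\end{itemize}
\end{corollary}

\subsection{Sharpness}

Let $I_k=I$ for all $k$, and let $K$ and $\rho$ be fixed.

More than one incoherent cut is needed to go below $I^{\lceil K/2\rceil}$. The tensors $1$ and $1-2\cdot\mathbf 1[x_1=\dots=x_k=1]$ have TT ranks at most $2$, and both have $\mu=1$ at cut $k$. With probability at least $1-n/I_{\le k}$, they agree on the sample. The same argument applies to $I_{>k}$.

At $\ell=I$, the sample size $O(I\log I)$ is optimal. Exact recovery of a rank-one sign tensor requires an observation in every slice, and the coupon collector bound applies.

For smaller $\ell$ we do not prove a computational lower bound, but there is evidence for one. Observing a rank-one sign tensor with each sign flipped with probability $p$ is the planted noisy $K$-XOR problem. An estimator with constant noise amplification has relative error $O(\sqrt p)$ on it, so it predicts most entries when $p$ is a small constant. Up to logarithmic factors, our trade-off equals that of the known algorithms for random XOR \cite{rrs,wem,bhlm} and that of the sum-of-squares lower bounds for refutation \cite{kmow}.

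\section{Related Work}

The closest TT result is that of Cai, Li and Xia \cite{clx}. The leading term of their sample size is $\kappa^{4K-4}R^{(5K-9)/2}I^{K/2}\,\mathrm{polylog}\,I$. Local convergence is also studied in \cite{bz,bczz}. These algorithms are much cheaper than ours. For strong signals, the error rate in \cite{clx} is near minimax, and it is then better than Theorem~\ref{thm:random} at small $\ell$. The exponent $K/2$ is also known for Tucker tensors \cite{xyz} and, when $K=3$, for orthogonally decomposable tensors \cite{ps}.

Matrix completion can be applied to one unfolding. Even the recent optimal noiseless bounds \cite{yan,har} then need $I^{\lceil K/2\rceil}\log I$ entries. Stability of matrix completion under general noise is studied in \cite{cp,kllst}. The idea of treating a few rows with large error separately appears in Kelner et al.\ \cite{kllst}.

Barak and Moitra \cite{bm} connected completion with refutation through the Rademacher complexity of a sum-of-squares norm, and our level-$\ell$ norm follows their idea. Ghadermarzy, Plan and Yilmaz \cite{gpy} reach $O(I)$ entries with an intractable norm. In both works, the error bound does not vanish with the noise.

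The threshold $n_\ell$ is due to Raghavendra, Rao and Schramm \cite{rrs} in the context of refutation. Theorem~\ref{thm:width} is a version of their bound suited to our norm. Its proof uses the Kikuchi-type matrices of \cite{wem,has} and a matrix-valued form of the degree normalization in \cite{hkm}. Our main contribution is the iteration \eqref{eq:iter} together with Lemmas~\ref{lem:flat} and \ref{lem:lower}, which turn such a bound into exact and stable recovery. Table~\ref{tab} compares the guarantees.

\begin{table}[htbp]
\centering\small
\begin{tabular}{rcccc}
\hline
Method & Entries & Time & Exact without noise & Free of $\kappa$\\
\hline
Schatten TT norm, as stated in \cite{imh} & $I^{\lceil K/2\rceil}\log^3I$ & polynomial & see Prop.~\ref{prop:limit} & \checkmark\\
One unfolding \cite{yan,har} & $I^{\lceil K/2\rceil}\log I$ & polynomial & \checkmark & \checkmark\\
Riemannian descent \cite{clx} & $I^{K/2}\,\mathrm{polylog}\,I$ & polynomial & \checkmark & \\
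Atomic norm \cite{gpy} & $I$ & exponential & & \checkmark\\
\textbf{TT-SOS}, $\ell=1$ & $I^{K/2}\log I$ & polynomial & \checkmark & \checkmark\\
\textbf{TT-SOS}, level $\ell$ & $I^{K/2}\ell^{1-K/2}\log I$ & $I^{O(\ell)}$ & \checkmark & \checkmark\\
\hline
\end{tabular}
\caption{Completion guarantees for fixed $K$, $\mu$ and $R$.}\label{tab}
\end{table}

\section{Conclusion}

We showed that incoherent tensor trains of fixed order and rank can be completed stably at every sample size between $I\log I$ and $I^{K/2}\log I$, with the same trade-off in running time as for random XOR. No initialization or singular value assumption is needed. The result is theoretical, and we report no experiments. Reducing the power of $\mu R$ and finding a practical version of the convex step remain open.

\appendix

\section{Proof of Proposition~\ref{prop:limit}}

If $X'$ fits the data exactly, then $\|\widehat X\|_{s,T}\le\|X'\|_{s,T}$.

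(a) Let $X'$ be the indicator of the observed entries. Each unfolding has rank at most $I^{\lfloor K/2\rfloor}$. Hence
$\|\widehat X\|_F\le\|\widehat X\|_{s,T}\le(nI^{\lfloor K/2\rfloor})^{1/2}\le\sqrt N/2$, while $\|X^*\|_F=\sqrt N$.

(b) We have $\|Q_1(X^*)\|_s=I(I+1)$, and the other two Schatten norms are at least $\|X^*\|_F\ge I^2$. So $\|X^*\|_{s,T}\ge I^2+I/3$. Let $S$ be the indicator of the observed entries with $x_1=x_2=1$, and put $X'=1+S$. By Markov's inequality, $\|S\|_F^2\le I/36$ with the stated probability. The unfoldings of $S$ have rank at most $I$, so $\|X'\|_{s,T}\le I^2+I/6$. Therefore $I/6\le\|\widehat X-X^*\|_{s,T}\le I\|\widehat X-X^*\|_F$. \qed

\section{Proof of Theorem~\ref{thm:width}}

Put $b_k=I_k/\ell\ge1$ and $b_J=\prod_{k\in J}b_k$. Call a number $B$ \emph{admissible} if
\begin{itemize}
\item $b_{[K]}\le B^2$ and $\max_kb_k\le B$;
\item for every $k$, the set $[K]\setminus\{k\}$ splits into two parts $L,L'$ with $b_L,b_{L'}\le B$.
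\end{itemize}
The number $(I/\ell)^{K/2}$ is admissible. In this appendix and the next, we allow $n_\ell=\ell B$ for any admissible $B$, and $n_*=\rho^{C_0K}n_\ell\log N$. Note that $n_\ell\ge I$.

In this appendix, $\sup$ ranges over normalized pseudo-expectations. Throughout, $\varepsilon_i$ denote independent uniform signs.

\begin{lemma}\label{lem:khin}
Let $u,v$ be vectors of polynomials in $s$ of degree at most $2K\ell$, with $\|u\|=\|v\|=1$ for every $s$. Let $D$ be the sum of their dimensions. For fixed matrices $A_i$, put $V=\sup\pE\sum_i(\|A_iv\|^2+\|A_i^Tu\|^2)$. Then
\[
 \E_\varepsilon\sup\pE\sum_i\varepsilon_iu^TA_iv\le3\sqrt{V\log D}.
\]
\end{lemma}

\begin{proof}
The argument works for any positive upper bound on the supremum, so we may assume $V>0$. Let
\[
 G=\sum_iA_iA_i^T+V\Id,\qquad G'=\sum_iA_i^TA_i+V\Id,\qquad \bar A_i=G^{-1/2}A_iG'^{-1/2}.
\]
Both $\sum_i\bar A_i\bar A_i^T$ and $\sum_i\bar A_i^T\bar A_i$ have norm at most $1/V$. The matrix Khintchine inequality \cite[Theorem 4.1.1]{tropp} then gives $\E\|M\|\le\sqrt{2\log D/V}$ for $M=\sum_i\varepsilon_i\bar A_i$. The polynomial
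\[
 \tfrac12\|M\|\,(u^TGu+v^TG'v)-(G^{1/2}u)^TM(G'^{1/2}v)
\]
is a positive semidefinite quadratic form in $(u,v)$, so its pseudo-expectation is nonnegative. Since $\pE(u^TGu+v^TG'v)\le3V$, the supremum is at most $\frac32V\|M\|$.
\end{proof}

By scaling, let $\sigma=1$, so that $\E\xi_i^2\le1$. For nonempty $J\subset[K]$, define
\[
 q_J=\sum_z\Big(\sum_{i:\,x^i_J=z}\xi_i\chi_{x^i}\Big)^2,\qquad \Sigma_J=\E\sup\pE q_J,\qquad h_J=\max\{1,B/b_J\},
\]
where $z$ ranges over the indexes on $J$. Bounding each monomial by one gives
\begin{align}
 \Sigma_J\le n+n^2/I_J. \label{eq:trivial}
\end{align}
Hence $\Lambda=\max_J\Sigma_J/(nh_J)$ is finite. We will show that $\Lambda\le C4^K\log N$.

Fix $J$. If $n\le I_J\log N$, then \eqref{eq:trivial} gives $\Sigma_J\le2n\log N$. In Steps 1--3, we assume $n>I_J\log N$.

\paragraph{Step 1.} Represent the monomials by matrices.

Let $\psi_k=I_k^{-1/2}(s_k(a))_{a\le I_k}$, a unit vector. Let $C_k(a):(\R^{I_k})^{\otimes(\ell-1)}\to(\R^{I_k})^{\otimes\ell}$ be $\sqrt{I_k}/\ell$ times the sum of the $\ell$ maps that insert $e_a$ at one position. Then
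\begin{align*}
 C_k(a)^T\psi_k^{\otimes\ell}&=s_k(a)\,\psi_k^{\otimes(\ell-1)},\\
 \big\langle C_k(a)\psi_k^{\otimes(\ell-1)},C_k(a')\psi_k^{\otimes(\ell-1)}\big\rangle&=s_k(a)s_k(a')\big(1-\tfrac1\ell+b_k\mathbf 1[a=a']\big).
\end{align*}
For the second identity, each of the $\ell$ pairs of equal positions contributes $\mathbf 1[a=a']$ before scaling. Each of the other $\ell(\ell-1)$ pairs contributes $s_k(a)s_k(a')/I_k$.

By admissibility, $J^c$ splits into $L,L'$ with $b_L,b_{L'}\le B$. For an index $y$ on $J^c$, put
\begin{gather*}
 M(y)=\bigotimes_{k\in L}C_k(y_k)\otimes\bigotimes_{k\in L'}C_k(y_k)^T,\\
 \phi=\bigotimes_{k\in L}\psi_k^{\otimes\ell}\otimes\bigotimes_{k\in L'}\psi_k^{\otimes(\ell-1)},\qquad
 \phi'=\bigotimes_{k\in L}\psi_k^{\otimes(\ell-1)}\otimes\bigotimes_{k\in L'}\psi_k^{\otimes\ell}.
\end{gather*}
Then $\phi^TM(y)\phi'=\chi_y$ and
\begin{align}
 \langle M(y)\phi',M(y')\phi'\rangle=\chi_y\chi_{y'}\prod_{k\in L}\big(1-\tfrac1\ell+b_k\mathbf 1[y_k=y'_k]\big). \label{eq:gram}
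\end{align}
The same formula holds for the vectors $M(y)^T\phi$, with $L'$ in place of $L$.

\paragraph{Step 2.} Decouple.

Write $z^i=x^i_J$ and $y^i=x^i_{J^c}$. Then
\[
 q_J=\sum_i\xi_i^2+\sum_{i\ne j}\mathbf 1[z^i=z^j]\,\xi_i\xi_j\chi_{y^i}\chi_{y^j}.
\]
The second sum is four times the average, over all $S\subset\{1,\dots,n\}$, of its part with $i\in S$ and $j\notin S$. Fix $S$. That part equals $\sum_{i\in S}u^TA_iv$, where
\[
 u=\phi\otimes\phi',\qquad v=\phi'\otimes\phi,\qquad A_i=\xi_iM(y^i)\otimes U_{z^i}^T,\qquad U_z=\sum_{j\notin S:\,z^j=z}\xi_jM(y^j).
\]
The vectors $u,v$ have degree at most $2K\ell$ and dimension at most $N^{2\ell}$. Conditionally on everything else, the $\xi_i$ with $i\in S$ are independent and centered. We may therefore insert signs $\varepsilon_i$ at the cost of a factor $2$. Lemma~\ref{lem:khin} and Jensen's inequality give
\begin{align}
 \Sigma_J\le n+24\max_S\sqrt{3\ell\log N\cdot\E V}, \label{eq:dec}
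\end{align}
where $V$ is defined as in the lemma from $(A_i)_{i\in S}$.

\paragraph{Step 3.} Bound $V$ in terms of $\Lambda$.

Let $m=\max_z\sum_{i\in S:\,z^i=z}\xi_i^2$. Define the polynomials $q'_J$ like $q_J$, using only the observations outside $S$. By \eqref{eq:gram}, $\|M(y)\phi'\|^2$ is a constant not exceeding $2^Kb_L$. Expanding the product in the version of \eqref{eq:gram} for $L'$ gives
\[
 \sum_z\|U_z^T\phi\|^2=\sum_{J'\subset L'}(1-\tfrac1\ell)^{|L'\setminus J'|}\,b_{J'}\,q'_{J\cup J'} .
\]
Now $\|A_iv\|^2=\xi_i^2\|M(y^i)\phi'\|^2\|U_{z^i}^T\phi\|^2$, and $\|A_i^Tu\|^2$ has the symmetric form. All these polynomials are sums of squares. Hence
\[
 V\le2^Km\Big(\sum_{J'\subset L'}b_Lb_{J'}\sup\pE q'_{J\cup J'}+\sum_{J'\subset L}b_{L'}b_{J'}\sup\pE q'_{J\cup J'}\Big).
\]
The variable $m$ is independent of the bracket, and
\[
 \E m\le\log\sum_z\E\exp\Big(\sum_i\xi_i^2\mathbf 1[z^i=z]\Big)\le\log I_J+n\log(1+1/I_J)\le2n/I_J .
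\]
The function $\sup\pE q_{J\cup J'}$ is convex in $\xi$. Jensen's inequality in $(\xi_i)_{i\in S}$ thus gives
$\E\sup\pE q'_{J\cup J'}\le\Sigma_{J\cup J'}\le\Lambda nh_{J\cup J'}$. For $J'\subset L'$,
\[
 b_Lb_{J'}h_{J\cup J'}=\max\{b_Lb_{J'},\ b_LB/b_J\}\le B^2/b_J,
\]
because $b_Lb_{J'}\le b_{[K]}/b_J$ and $b_L\le B$. The same holds with $L$ and $L'$ exchanged. The bracket has at most $2^{K+1}$ terms, and $\ell/I_J\le1/b_J$ because $J\neq\emptyset$. We obtain
\begin{align}
 \ell\,\E V\le4^{K+1}\Lambda n^2(B/b_J)^2\le4^{K+1}\Lambda n^2h_J^2. \label{eq:V}
\end{align}

\paragraph{Step 4.} Conclude.

By \eqref{eq:trivial}, \eqref{eq:dec} and \eqref{eq:V}, we have $\Lambda\le2\log N+84\cdot2^K\sqrt{\Lambda\log N}$. Thus $\Lambda\le C4^K\log N$.

Let $(a,\pE_0)$ attain $\|f\|_{[\ell],k}$. The semidefinite constraint gives $\langle g,f_z\rangle^2\le a(z)\,g^TW_k(\pE_0)g$ for every vector $g$ and every $z\le I_k$. Apply this to the slices of $\fX^*(\xi)$ and sum over $z$. By Cauchy--Schwarz,
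\[
 \langle\xi,\fX(f)\rangle^2\le I_k\av(a)\,\pE_0q_{\{k\}}\le I_k\|f\|_{[\ell],k}^2\sup\pE q_{\{k\}} .
\]
Therefore $\E w(\xi)^2\le n^{-2}\sum_kI_k\Sigma_{\{k\}}$. Since $I_kh_{\{k\}}=\ell B=n_\ell$, this is at most $K\Lambda n_\ell/n$. \qed

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:random} and Corollary~\ref{cor:merge}}

By Assumption~\ref{asmp}, each $P_J$ with $J\in\mJ$ is flat, has rank at most $\rho$, and fixes $X^*$. We put $P_\emptyset=\Id$.

The semidefinite constraint defining $\|f\|_{[\ell],k}$ implies $f(x)^2\le a(x_k)\pE1$. Hence
\begin{align}
 \|f\|_2\le\env_{[K]}(f)\le\|f\|_{[\ell]}. \label{eq:order}
\end{align}
If $F$ is flat on $J$, then Cauchy--Schwarz gives
\begin{align}
 |(Ff)(x)|\le\sqrt\rho\,\|f(\cdot,x_{J^c})\|_2,\qquad\text{and so}\qquad\|Ff\|_2\le\sqrt\rho\,\|f\|_2. \label{eq:flat}
\end{align}
Apply the triangle inequality to an envelope of $f$ in \eqref{eq:flat}. The terms for modes in $J$ become constants, which can be assigned to any mode. This shows that
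\begin{align}
 \env_{J_2}(Ff)\le\sqrt\rho\,\env_{J_1}(f)\qquad\text{for nonempty }J_1,J_2\text{ with }J_1\setminus J\subset J_2. \label{eq:env}
\end{align}

The first lemma shows that flattening turns a Frobenius error bound into a bound in the stronger norm.

\begin{lemma}\label{lem:flat}
For every tensor $X$, we have $\|\mathrm{Flat}(X)-X^*\|_{[\ell]}\le5K\rho^{3K/2}\|X-X^*\|_2$.
\end{lemma}

\begin{proof}
Let $\delta=\|X-X^*\|_2$. Since $R_k\le\rho$, we have $\|X^{(k)}-X^*\|_2\le2\delta$. Let $\Pi$ project onto the column space of $Q_k(X^{(k)})$. The matrix $P_{\le k}\Pi$ is a candidate for $F_k$, so
\[
 \|(F_k-\Id)X^{(k)}\|_2\le\|(P_{\le k}-\Id)(X^{(k)}-X^*)\|_2\le2\delta.
\]
Put $D_k=(F_k-\Id)X^*$ for $k<K$, and $D_K=X-X^*$. Then $\|D_k\|_2\le2\delta+2(1+\sqrt\rho)\delta\le5\sqrt\rho\,\delta$. Telescoping gives
\begin{align}
 \mathrm{Flat}(X)-X^*=\sum_{k=1}^KF_1\cdots F_{k-1}D_k. \label{eq:tele}
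\end{align}

Call $\prod_lg_l(x_l)$ a \emph{bounded product} if all $|g_l|\le1$. We claim the following. Suppose that each $H_i$ is flat on the first $i$ modes and has rank at most $\rho$. If $h$ is a function of the first $j$ modes, then $H_1\cdots H_jh$ is a linear combination of bounded products whose coefficients have absolute sum at most $\rho^{3j/2}\|h\|_2$.

The claim is trivial for $j=0$. For $j\ge1$, the function $g=H_jh$ is bounded by $\sqrt\rho\|h\|_2$, which settles $j=1$. For $j\ge2$, take a $\|\cdot\|_2$-orthonormal basis $(\theta_a)$ of the row space of $H_{j-1}$. Then
\[
 H_1\cdots H_{j-1}g=\sum_a(H_1\cdots H_{j-1}\theta_a)\otimes c_a,\qquad c_a(u)=\av\big(\theta_a\,g(\cdot,u)\big).
\]
There are at most $\rho$ terms, and $|c_a|\le\sqrt\rho\|h\|_2$. Induction proves the claim. It also holds with the modes in reverse order.

For $l\ge k$, the projection $P_{>l}$ commutes with $F_k$ and so fixes $D_k$. The $k$-th term of \eqref{eq:tele} therefore equals
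\[
 (F_1\cdots F_{k-1})(P_{>K-1}\cdots P_{>k})D_k .
\]
Let $(\theta_a)$ and $(\theta'_{a'})$ be orthonormal bases of the row spaces of $F_{k-1}$ and $P_{>k}$. For an empty set of modes, use the scalar $1$. In the last display, we may replace $D_k$ by its orthogonal projection $\sum_{a,a'}\theta_a\otimes c_{aa'}\otimes\theta'_{a'}$, where the $c_{aa'}$ are functions of $x_k$. This sum has at most $\rho^2$ terms, so $\sum\|c_{aa'}\|_2\le\rho\|D_k\|_2$.

Apply the claim on both sides of mode $k$, and then use \eqref{eq:atom}. The $k$-th term has level-$\ell$ norm at most $\rho^{3(K-1)/2}\cdot\rho\|D_k\|_2\le5\rho^{3K/2}\delta$.
\end{proof}

The second lemma bounds the full error by the observed error and the penalty. It is uniform in $Z$, which lets us reuse the observations.

\begin{lemma}\label{lem:lower}
Let $n\ge n_*$. With probability at least $1-N^{-3}$, all tensors $X,Z$ satisfy
\[
 \|X-X^*\|_2^2\le3\|X-X^*\|_n^2+3\gamma\big(\Phi_Z(X)+\|Z-X^*\|_{[\ell]}\big)^2 .
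\]
\end{lemma}

\begin{proof}
The proof has three steps: 1) define a good event, 2) construct envelopes for the error, and 3) treat the light and heavy entries separately.

\paragraph{Step 1.} Define the event.

Put $\eta=\gamma/(100K^3\rho^3)$ and $\pi(z)=\min\{z^2,K^2/\eta^2\}$. Let $\mathcal T_k$ be the range of $P_{<k}P_{>k}$. We require the following.
\begin{itemize}
\item[(G1)] $\|T\|_2^2\le2\|T\|_n^2$ for all $k$ and all $T\in\mathcal T_k$.
\item[(G2)] $\av_n(\alpha\beta)\le\av(\alpha)\av(\beta)+\eta\|\alpha\|_2\|\beta\|_2$ for all $k\ne l$ and all functions $\alpha(x_k)$, $\beta(x_l)$.
\item[(G3)] $\av(\pi(f))\le\av_n(\pi(f))+\eta$ whenever $\|f\|_{[\ell]}\le1$.
\end{itemize}

For (G1), \eqref{eq:flat} gives $T(x)^2\le\rho^2I\|T\|_2^2$ on $\mathcal T_k$. In an orthonormal basis of $\mathcal T_k$, the form $\|T\|_n^2$ is thus an average of $n$ independent positive semidefinite matrices with mean $\Id$ and norm at most $\rho^2I$. By the matrix Chernoff inequality \cite[Theorem 5.1.1]{tropp}, (G1) fails with probability at most $KN\exp(-n/(8\rho^2I))$.

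For (G2), consider the independent matrices $\sqrt{I_kI_l}\,e_{x_k^i}e_{x_l^i}^T$. They have norm at most $I$, and both second-moment matrices have norm at most $I$. It suffices that their average is within $\eta$ of its mean in operator norm. By the matrix Bernstein inequality \cite[Theorem 6.1.1]{tropp}, (G2) fails with probability at most $2K^2I\exp(-n\eta^2/(4I))$.

For (G3), note that $\pi$ is $2K/\eta$-Lipschitz. Symmetrization, the contraction principle \cite{blm} and Theorem~\ref{thm:width} give
\[
 \E\sup_{\|f\|_{[\ell]}\le1}\big[\av(\pi(f))-\av_n(\pi(f))\big]\le\frac{4K}\eta\,\E w(\varepsilon)\le\frac{CK}\eta\sqrt{\frac{K4^Kn_\ell\log N}n}.
\]
One observation changes the supremum by at most $K^2/(n\eta^2)$. By the bounded differences inequality \cite{blm}, it exceeds its mean by $\eta/2$ with probability at most $\exp(-n\eta^6/(2K^4))$.

All three properties therefore hold with probability at least $1-N^{-3}$ once $n\ge CK^44^K\eta^{-6}n_\ell\log N$. Since $\eta^{-1}\le CK^7\rho^{3K+4}$ and $\rho\ge2$, this follows from $n\ge n_*$ when $C_0$ is large enough.

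\paragraph{Step 2.} Construct the envelopes.

Put $\Delta=X-X^*$, $\tau=\|Z-X^*\|_{[\ell]}$ and $\varphi=\Phi_Z(X)+\tau$. Then $\|\Delta\|_{[\ell]}\le\varphi$, so we may assume $\varphi>0$.

Let $J\in\mJ$. Since $J^c\in\mJ$, there is a flat $F$ on $J^c$ with $\env_J(X-FZ)\le\Phi_Z(X)$. By \eqref{eq:order} and \eqref{eq:env}, the tensor $G=X-FX^*$ satisfies
\[
 \env_J(G)\le\Phi_Z(X)+\sqrt\rho\,\tau\le\sqrt\rho\,\varphi.
\]
The projection $P_J$ commutes with $F$, so it fixes both $X^*$ and $FX^*$. Thus $(\Id-P_J)\Delta=(\Id-P_J)G$. Using \eqref{eq:env} again,
\[
 \env_J\big((\Id-P_J)\Delta\big)\le(1+\sqrt\rho)\sqrt\rho\,\varphi\le2\rho\varphi .
\]
Let $T_k=P_{<k}P_{>k}\Delta\in\mathcal T_k$. We have
\[
 \Delta-T_k=(\Id-P_{<k})\Delta+P_{<k}(\Id-P_{>k})\Delta .
\]
Hence \eqref{eq:env} gives $\env_{[K]\setminus\{k\}}(\Delta-T_k)\le4\rho^{3/2}\varphi$. Applying \eqref{eq:env} twice to $\Delta$ gives $\env_{\{k\}}(T_k)\le\rho\varphi$.

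Add all these envelopes mode by mode, and divide $\Delta$, the $T_k$ and the envelopes by $5K\rho^{3/2}\varphi$. After this scaling, $\|\Delta\|_{[\ell]}\le1$, and there are functions $\alpha_l(x_l)\ge0$ with
\begin{align}
 \sum_l\|\alpha_l\|_2\le1,\qquad |T_k|\le\alpha_k,\qquad|\Delta-T_k|\le\sum_{l\ne k}\alpha_l\quad\text{for every }k. \label{eq:alpha}
\end{align}

\paragraph{Step 3.} Split the entries.

Let $\mH_k=\{x:\alpha_k(x_k)>1/\eta\}$ and $\mH=\bigcup_k\mH_k$. Outside $\mH$, \eqref{eq:alpha} gives $|\Delta|\le K/\eta$. By (G3),
\begin{align}
 \av(\Delta^2\mathbf 1_{\mH^c})\le\av(\pi(\Delta))\le\|\Delta\|_n^2+\eta. \label{eq:light}
\end{align}
For the heavy entries, define
\[
 \Theta=\sum_kT_k^2\mathbf 1_{\mH_k},\qquad \Xi=\sum_k\sum_{l\ne k}\alpha_k\mathbf 1_{\mH_k}\alpha_l .
\]
We claim that $|\Delta^2\mathbf 1_{\mH}-\Theta|\le2K\Xi$ at every index. Outside $\mH$, both sides vanish. At an index in $\mH$, choose $k$ with $\alpha_k$ largest, and put $r=\sum_{l\ne k}\alpha_l\le(K-1)\alpha_k$. The index lies in $\mH_k$, and \eqref{eq:alpha} gives
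\[
 |\Delta^2-T_k^2|\le r(2\alpha_k+r)\le(K+1)\alpha_kr,\qquad 0\le\Theta-T_k^2\le\sum_{l\ne k}\alpha_l^2\le\alpha_kr.
\]
Since $\alpha_kr\le\Xi$ and $K+2\le2K$, the claim follows.

We have $\av(\alpha_k\mathbf 1_{\mH_k})\le\eta\|\alpha_k\|_2^2$, so $\av(\Xi)\le\eta$. By (G2), $\av_n(\Xi)\le2\eta$. The space $\mathcal T_k$ is closed under multiplication by functions of $x_k$, so (G1) gives $\av(\Theta)\le2\av_n(\Theta)$. Therefore
\begin{align}
 \av(\Delta^2\mathbf 1_{\mH})\le2\av_n(\Theta)+2K\eta\le2\|\Delta\|_n^2+10K\eta. \label{eq:heavy}
\end{align}
Add \eqref{eq:light} and \eqref{eq:heavy}, and undo the scaling. This gives $\|\Delta\|_2^2\le3\|\Delta\|_n^2+275K^3\rho^3\eta\varphi^2$. The last term is at most $3\gamma\varphi^2$.
\end{proof}

We now prove both theorems on the event of Lemma~\ref{lem:lower}. Write $\mE=\mE_1+\mE_2+\mE_3$ with $\lambda_n\ge\|\fX^*(\mE_1)\|_\circ/n$, and put
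\[
 \nu_1=\frac{\sqrt N\lambda_n}{K-1}\sum_k\sqrt{R_k},\qquad \nu_2=\frac{\|\mE_2\|}{\sqrt n},\qquad \nu_3=\frac{w(\mE_3)}{\sqrt\gamma}.
\]
Let $X=X_{t+1}$ and $Z=Z_t$. Define $\Delta$, $\tau$ and $\varphi$ as in Step 2 above, without scaling.

\paragraph{Step (a).} Compare with the true tensor.

Taking $F=P_J$ in the definition of $\Phi_Z$ and using \eqref{eq:env}, we get $\Phi_Z(X^*)\le2K\sqrt\rho\,\tau$. Also, $\Phi_Z(X)^2\ge\varphi^2/2-\tau^2$. The objective in \eqref{eq:iter} is no larger at $X$ than at $X^*$, so
\begin{align}
 \frac12\|\Delta\|_n^2+\frac\gamma2\varphi^2\le\frac1n\langle\mE,\fX(\Delta)\rangle+\lambda_n\big(\|X^*\|_{s,T}-\|X\|_{s,T}\big)+5K^2\rho\gamma\tau^2. \label{eq:basic}
\end{align}

\paragraph{Step (b).} Bound the noise terms.

We use the standard decomposition from \cite{nw}. At cut $k$, write $Q_k(\Delta)=D'+D''$ with $D''=(\Id-P_{\le k})Q_k(\Delta)(\Id-P_{>k})$. Then $D'$ has rank at most $2R_k$, $\|D'\|_F\le\|\Delta\|_F$, and $\|Q_k(X^*)+D''\|_s=\|Q_k(X^*)\|_s+\|D''\|_s$. Hence
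\[
 \|Q_k(\Delta)\|_s+\|Q_k(X^*)\|_s-\|Q_k(X)\|_s\le2\|D'\|_s\le3\sqrt{R_k}\,\|\Delta\|_F .
\]
Since $\langle\mE_1,\fX(\Delta)\rangle/n\le\lambda_n\|\Delta\|_{s,T}$, the terms of \eqref{eq:basic} involving $\mE_1$ and $\lambda_n$ sum to at most
$3\nu_1\|\Delta\|_2\le\|\Delta\|_2^2/24+54\nu_1^2$. For the other two parts,
\[
 \frac1n\langle\mE_2,\fX(\Delta)\rangle\le\frac14\|\Delta\|_n^2+\nu_2^2,\qquad
 \frac1n\langle\mE_3,\fX(\Delta)\rangle\le w(\mE_3)\varphi\le\frac\gamma4\varphi^2+\nu_3^2 .
\]

\paragraph{Step (c).} Obtain the contraction.

Substitute these bounds into \eqref{eq:basic}. The left side becomes $\frac14(\|\Delta\|_n^2+\gamma\varphi^2)$, which is at least $\|\Delta\|_2^2/12$ by Lemma~\ref{lem:lower}. Thus
\[
 \|\Delta\|_2^2\le120K^2\rho\gamma\tau^2+36^2\nu_1^2+24(\nu_2^2+\nu_3^2).
\]
By Lemma~\ref{lem:flat} and the choice of $\gamma$, the first term is at most $\frac14\|X_t-X^*\|_2^2$. Hence
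\begin{align}
 \|X_{t+1}-X^*\|_2\le\tfrac12\|X_t-X^*\|_2+36\nu_1+5\nu_2+5\nu_3. \label{eq:rec}
\end{align}
Iterating \eqref{eq:rec} with $\mE_3=0$ and multiplying by $\sqrt N$ proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:random}, take $\mE_3=\mE$ and $\zeta=10\nu_3$. Theorem~\ref{thm:width} gives
$\E\zeta^2\le CK^54^K\rho^{3K+1}\sigma^2n_\ell\log N/n$. This is at most $\sigma^2n_*/n$ when $C_0$ is large enough. \qed

\begin{proof}[Proof of Corollary~\ref{cor:merge}]
Step (b) does not use incoherence, so it applies to the Schatten TT norm of the original tensor. We apply everything else to the merged tensor. For order two or three and $\ell=1$, the maximum of $\sqrt N$ and the mode sizes is admissible.

In case (a), the merged sizes are $I_{\le k}$ and $I_{>k}$, and the larger one is at least $\sqrt N$. In case (b), they are $I_{<c}$, $I_c$ and $I_{>c}$, where an empty group is dropped. The choice of $c$ gives $I_{<c},I_{>c}\le\sqrt N$.
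\end{proof}

\section{Time Complexity of TT-SOS}\label{app:time}

The flattening step consists of $K-1$ singular value decompositions and, for each row of each $F_k$, a least squares problem over a ball. Its cost is polynomial in $N$.

The convex step is a semidefinite program with the following parts.
\begin{itemize}
\item There are $K$ pseudo-expectations. Each has one variable per monomial of degree at most $4K\ell$ in at most $KI$ signs, and there are at most $(eI)^{4K\ell}$ such monomials.
\item The tensors, envelopes, flat matrices and loss use a number of variables and constraints polynomial in $n$ and $N$.
\end{itemize}
The objective bounds all variables on its sublevel sets. Strictly feasible points are explicit, since the uniform distribution on signs has the identity as its moment matrix. The ellipsoid method therefore finds a feasible point with objective error $\delta$ in time polynomial in $n$, $I^{K\ell}$, $\log(1/\delta)$ and the bit length of the data.

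We stated the theorems for exact minimizers, but the proofs use only feasibility and comparisons of objective values. An objective error $\delta$ in the convex step adds $5\sqrt\delta$ to \eqref{eq:rec}. Objective errors $\delta$ in the flattening step add at most $\rho^{O(K)}\delta$. Reducing the first term of Theorem~\ref{thm:main} to $\delta$ takes $\log_2(\|X_0-X^*\|_F/\delta)$ iterations.

\end{document}
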